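# How to Privately Identify Anomalies with One Secure Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensitive privacy (Asif, Papakonstantinou and Vaidya, CCS 2019) lets a trusted curator identify strongly outlying $(\beta,r)$-anomalies with exponentially small error. Every record with at least $m=\beta-k$ others nearby remains protected as in $\varepsilon$-differential privacy. How much of this accuracy survives if the curator is replaced by a single secure sum? We study this for one query, $n>3m$ users and $\varepsilon\le1$.

We give three results. First, with no aggregator at all, pure sensitive privacy collapses to local differential privacy. Second, one secure sum restores the curator's error exponent up to a constant factor. For fixed $\gamma>0$ and $\varepsilon m\ge C\log n$, messages of $O(\varepsilon m)$ bits give pure sensitive privacy and error $e^{-\Omega(\varepsilon m)}$ on all non-anomalies, and on all anomalies whose $r$-ball holds at most $(1/2-\gamma)m$ records. An exponentially small $\delta$ extends the range to $(1-\gamma)m$. Third, messages this long are necessary. Under a three-point condition on the record space, error $e^{-E}$ (with $E\ge5$) on non-anomalies and on anomalies with at most $s$ records in their ball requires
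$$\frac{E(\varepsilon s+E)}{70\,\varepsilon m}-4$$
bits, over any finite abelian group. Our protocols match this bound within a logarithmic factor for $s$ in the above ranges and $E\le c\varepsilon m$, once the bound exceeds $C\log n$. The constants $c$ and $C$ depend only on $\gamma$.

**CCS CONCEPTS:** Security and privacy → Privacy-preserving protocols; Theory of computation → Communication complexity.

**KEYWORDS:** sensitive privacy; anomaly identification; secure aggregation; lower bounds

## 1 INTRODUCTION

A record is a $(\beta,r)$-anomaly if it is present in the database and at most $\beta$ records lie within distance $r$ of it [16]. Reporting an anomaly discloses its presence, so differential privacy (DP) [9] rules out accurate reports.

Asif, Papakonstantinou and Vaidya [1] resolved this conflict with *sensitive privacy* (SP). It gives the DP guarantee to every record that is within $k$ changes of being normal. Equivalently, it protects every record that has at least
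$$m=\beta-k$$
others within distance $r$. If the ball around the queried record holds $B\le m$ records, their mechanism errs with probability at most $e^{-\varepsilon(m+1-B)}$ [1, Theorem 4.6].

That mechanism is run by a curator who sees all the data. For distributed data, [1] suggests general secure multiparty computation. A much simpler primitive is secure aggregation [5]: each user submits one message, and an untrusted analyzer learns only the sum. We ask how far the guarantees of [1] extend to this model.

### 1.1 Why do we need an aggregator?

Whether a record deserves protection depends on the other records, which its owner does not know. In the local model, where the analyzer sees every message, each user must therefore act as though she were surrounded by a crowd. A short argument shows that interaction does not help.

**Claim 1.** *Let there be $n>m$ users. Every local protocol that is $\varepsilon$-SP for $(\beta,r)$-anomalies is $\varepsilon$-DP, whatever its (finite) number of rounds.*

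The proof is in Appendix A.1. By [1, Claim 1], such a protocol errs with probability at least $1/(1+e^\varepsilon)$, either on the empty database or on the database that holds only the queried record.

### 1.2 What can one sum achieve?

A sum of $O(\log n)$-bit messages can privately estimate the number of records near the query. The difficulty lies elsewhere. The sum must *reveal* the presence of the queried record when that number is small and *hide* it when that number is large. For pure privacy it must hide it at every possible output, however unlikely.

We show that this can be done, and we determine its cost. Suppose we want error $e^{-E}$ on all non-anomalies and on all anomalies with at most $s$ records in their ball. In the parameter range of Corollary 5.3, the optimal message length is
$$K=\frac{E(\varepsilon s+E)}{\varepsilon m}$$
up to a logarithmic factor. In that range, three cases stand out.

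- **The curator's exponent.** For $E$ a small constant multiple of $\varepsilon m$, the optimal length is $\Theta(\varepsilon m)$. This holds even if only isolated anomalies must be identified.
- **Anomalies with many neighbors.** For $s=\Theta(m)$, the optimal length is $\Theta(E)$.
- **Isolated anomalies.** For $s=1$, the best exponent with $b$ bits is $\sqrt{\varepsilon mb}$, up to a logarithmic factor.

Without privacy, two sums of $\log_2(n+1)$ bits answer the query exactly. So when $\varepsilon$ is constant and $m$ is a constant fraction of $n$, reaching the curator's exponent privately takes exponentially longer messages.

### 1.3 How do we prove it?

In our protocols the crowd itself does the hiding. Each user near the query occasionally adds a random step to the sum, and the holder of the queried record adds a mask. Few steps leave the sum in a small set, from which the mask visibly removes it. Many steps make the sum uniform, and the mask disappears. Choosing the steps from a random code or lattice makes this transition fast.

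For the lower bound, we study the inner product of the distributions of the sum with and without the queried record. As a function of the crowd's density it is a polynomial. Additivity bounds this polynomial on a region of the complex plane. Accuracy makes it tiny near density zero, and privacy makes it large at density one half. Complex analysis shows that these three facts are compatible only in a large group.

## 2 PRELIMINARIES AND NOTATION

**Database:** Records come from a metric space $(\mathcal X,d)$. A database $x$ is a finite multiset of records, $x_u$ is the multiplicity of $u$, and $x+u$ is $x$ with one more copy of $u$. We write $B_x(u,r)$ for the number of records of $x$ within distance $r$ of $u$.

**Anomaly identification query (AIQ):** We fix a record $i$. The correct answer on $x$ is $1$ if $x_i\ge1$ and $B_x(i,r)\le\beta$, and $0$ otherwise.

**Sensitive neighbors:** Fix integers $\beta>k\ge1$ and let $m=\beta-k$. By [1, Lemma A.2], a record $u$ is $k$-sensitive with respect to $x$ exactly when $B_x(u,r)\ge m+1$. The sensitive neighborhood graph $G_S$ joins $x$ and $x+u$ when $u$ is $k$-sensitive with respect to either of them. Hence
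$$x\text{ and }x+u\text{ are neighbors in }G_S\iff B_x(u,r)\ge m.\tag{1}$$

**Distributions:** $\mathrm{Poi}(t)$ is the Poisson distribution with mean $t$. $\mathrm{NB}(a,\omega)$ is the negative binomial distribution, with generating function $((1-\omega)/(1-\omega z))^a$. The shapes $a$ add under independent sums. $\mathrm{NB}(1,\omega)$ is geometric, and the difference of two independent copies has mass proportional to $\omega^{|z|}$.

Throughout, $0<\varepsilon\le1$.

## 3 SENSITIVE PRIVACY WITHOUT A CURATOR

There are $n>m$ users. User $j$ holds $v_j\in\mathcal X\cup\{\bot\}$, where $\bot$ means "no record". The input $v$ determines a database $x(v)$.

**Definition 3.1 (sum protocol).** A sum protocol consists of a finite abelian group $H$, a randomized map $R_j:\mathcal X\cup\{\bot\}\to H$ for each user, and an analyzer. The users' coins are independent. The analyzer's *view* is $\sum_jR_j(v_j)$, from which it computes one bit. The protocol uses $b=\log_2|H|$ *bits*.

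In a *local protocol*, users instead take turns broadcasting messages from finite sets. The transcript so far determines the next speaker, and the view is the whole transcript.

**Definition 3.2 (privacy).** Two inputs are *adjacent* if they differ at one user, who holds $\bot$ in one of them. A protocol is $(\varepsilon,\delta)$-SP if, for all adjacent $v,v'$ whose databases are neighbors in $G_S$ and every set $T$ of views,
$$P(\mathrm{view}(v)\in T)\le e^\varepsilon P(\mathrm{view}(v')\in T)+\delta .$$
We write $\varepsilon$-SP, or *pure* SP, when $\delta=0$. Requiring the inequality for all adjacent inputs gives DP.

Pure SP is the definition of [1], applied to everything the analyzer sees. Even a curator cannot be accurate on anomalies that are almost sensitive, so accuracy needs a range.

**Definition 3.3 (accuracy).** Let $s$ be an integer with $1\le s\le m$. A protocol is *$(s,\alpha)$-accurate* if it errs with probability at most $\alpha$ on every input whose correct answer is $0$, and on every input with $x_i\ge1$ and $B_x(i,r)\le s$.

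For target accuracy $(s,e^{-E})$ we set
$$q=\frac{\varepsilon m}{\varepsilon s+E},\qquad K=\frac Eq .\tag{2}$$
The larger $q$ is, the further the target lies below what a curator could achieve.

## 4 PRIVACY PROTOCOL CONSTRUCTIONS

We first give a general construction and reduce its privacy to the mixing of a random walk (Theorem 4.1). We then instantiate it with binary codes (Theorem 4.4) and with lattices (Theorem 4.5).

### 4.1 Construction: SP protocol for AIQ from a random walk

The parameters are a finite abelian group $A$, elements $h_1,\dots,h_L\in A$, a *mask* distribution $\mu$ on $A$, and positive numbers $\rho$, $w$ and $\Gamma$.

A *step* is $\pm h_l$, with a uniform index and a uniform sign. Let $W(N)$ be the sum of $N$ independent steps. Let $S\subseteq A$ be the set of elements that can be written as a sum of at most $w$ steps. Messages lie in $H=\mathbb Z_{2n}\times A$.

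**Construction 1.** A user holding $v$ does the following, with all samples independent.

1. Set $e=1$ if $v\ne\bot$ and $d(v,i)\le r$. Otherwise set $e=0$.
2. Sample $Z^+,Z^-\sim\mathrm{NB}(2/n,\exp(-\varepsilon/2))$ and set $y_1=e+Z^+-Z^-\bmod 2n$.
3. Sample $N\sim\mathrm{NB}(2/n,1/2)$ and $N'\sim\mathrm{Poi}(\rho)$, and set $y_2=W(N+eN')$.
4. If $v=i$, add a sample from $\mu$ to $y_2$.
5. Send $(y_1,y_2)$.

The analyzer receives the sum $(Y_1,Y_2)$ and represents $Y_1$ by an integer in $(-n/2,3n/2]$. It returns $1$ if and only if $Y_1\le s+\Gamma$ and $Y_2\notin S$.

A crowd of $m$ users contributes $W(\mathrm{Poi}(\rho m))$. We say that the walk *mixes pointwise* if this variable takes each value of $A$ with probability between $(1-\varepsilon/5)/|A|$ and $(1+\varepsilon/5)/|A|$. We say that it *$\delta$-mixes* if this variable is within total variation distance $\delta/2$ of uniform.

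**Theorem 4.1 (Construction 1 is SP).** *Let $\rho\le\varepsilon/2$. If the walk mixes pointwise, Construction 1 is $\varepsilon$-SP. If the walk $\delta$-mixes, it is $(\varepsilon,\delta)$-SP.*

The negative binomial noise gives $\varepsilon$-DP to every record other than $i$. By (1), record $i$ needs protection only when $m$ others are near it, and then their steps hide the mask. The proof is in Appendix A.2.

For accuracy, let $\Xi_B=W(N_0+\mathrm{Poi}(\rho B))$ with $N_0\sim\mathrm{NB}(2,1/2)$. This is the unmasked value of $Y_2$ when $B_x(i,r)=B$.

**Lemma 4.2.** *Let $s+2\Gamma\le m$. Suppose that*

*(i) $P(\Xi_B\notin S)\le\xi$ for all $B\le s+2\Gamma$, and*

*(ii) $P(\Xi_B+\sigma_1+\dots+\sigma_j\in S)\le\xi$ for all $1\le j\le B\le s$, where $\sigma_1,\dots,\sigma_j$ are independent masks.*

*Then Construction 1 is $(s,\ \xi+4e^{-\varepsilon\Gamma/4})$-accurate.*

Both instantiations choose the $h_l$ at random. Let $X(t)\in\mathbb Z^L$ record the signed number of uses of each $h_l$ in $\mathrm{Poi}(t)$ steps. Its coordinates are independent, and each is a sum of $\mathrm{Poi}(t/L)$ uniform signs. With $h(X)=\sum_lX_lh_l$, we have $W(\mathrm{Poi}(t))=h(X(t))$.

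**Lemma 4.3.** *Let $A=\mathbb F_p^\ell$ with $p$ prime. If*
$$|A|\cdot P\big(X_1(\rho m)\equiv0\bmod p\big)^L\le\varepsilon/5,$$
*then the walk mixes pointwise for some choice of $h_1,\dots,h_L$.*

Both lemmas are proved in Appendix A.3.

#### 4.1.1 Reaching the curator's exponent with binary codes

Take $A=\mathbb F_2^\ell$ and a uniform mask. The unmasked sum is then the syndrome of a random error pattern. The analyzer asks whether some pattern of low weight explains what it sees.

**Theorem 4.4.** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. If $\max(5,\ln(1/\varepsilon))\le E\le c\varepsilon m$, then an $(s,e^{-E})$-accurate sum protocol with at most $CE+\log_2(2n)$ bits can be made*

*(a) $\varepsilon$-SP, when $s\le(1/2-\gamma)m$;*

*(b) $(\varepsilon,\varepsilon e^{-E})$-SP, when $s\le(1-\gamma)m$.*

The proof is in Appendix A.4.

#### 4.1.2 Shorter messages with lattices

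A uniform mask lands in $S$ with probability at least $2^{-b}$. To make the error much smaller than that, we use a fixed mask in a cyclic group. We also use fewer generators, so that each is used many times.

**Theorem 4.5.** *If $q\ge10^7$ and $K\ge\ln m$, there is an $\varepsilon$-SP and $(s,e^{-E})$-accurate sum protocol with $O(K\log q)+\log_2(2n)$ bits. The implied constant is absolute.*

The proof is in Appendix A.5.

**Remark:** The steps are chosen by the probabilistic method, and we have not optimized the constants, which are large. The analyzer can tabulate $S$ by breadth-first search using $O(L2^b)$ group operations. We do not claim time polynomial in $b$.

## 5 COMMUNICATION LOWER BOUND

We call the query $i$ *approachable* if there are records $u,u'$ with
$$d(i,u)\le r,\qquad d(u,u')\le r,\qquad d(i,u')>r .$$
For $r>0$, every point of a Euclidean space is approachable. The condition allows a record near $i$ to be sensitive because of a cluster that is not near $i$.

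**Theorem 5.1 (lower bound).** *Let $i$ be approachable, $n\ge3m+1$, $E\ge5$ and $0\le\delta\le\varepsilon e^{-E}$. Every $(\varepsilon,\delta)$-SP and $(s,e^{-E})$-accurate sum protocol satisfies*
$$b\ \ge\ \frac K{70}-4\ =\ \frac{E(\varepsilon s+E)}{70\,\varepsilon m}-4 .$$

The group is arbitrary, and different users may use different randomizers. Users without records may send noise, and nobody is computationally bounded.

Following the analyzer's acceptance probability as the crowd grows would not give this bound, since a noisy count makes such a probability change very sharply with few bits. We instead follow a quantity that measures how much of the information about $i$ has been *lost*. The analytic step is the following lemma.

**Lemma 5.2.** *Let $F$ be a polynomial with $|F(z)|\le1$ whenever $|z|\le1$ and $|1-z|\le1$. If $|F|\le\eta$ on $[0,\kappa]$, where $\eta,\kappa\in(0,1)$, then $|F(1/2)|\le\eta^{2\kappa/\pi}$.*

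The lemma and the theorem are proved in Appendices A.6 and A.7. Combining the bounds gives the tradeoff (Appendix A.8).

**Corollary 5.3 (optimal message length).** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. Let $i$ be approachable, $n\ge3m+1$, $E\le c\varepsilon m$, $K\ge C\ln n$ and $s\le(1/2-\gamma)m$. Then the least number $b^*$ of bits in an $\varepsilon$-SP and $(s,e^{-E})$-accurate sum protocol satisfies*
$$K/C\ \le\ b^*\ \le\ CK\log_2(2q).$$
*For $(\varepsilon,\varepsilon e^{-E})$-SP, the same bounds hold for all $s\le(1-\gamma)m$.*

If $E=\Omega(\varepsilon m)$ or $s=\Omega(m)$, then $q=O(1)$ and the two bounds agree up to a constant factor.

**Remark:** Theorem 5.1 also constrains the one-round shuffle model. If each user sends at most $M$ messages from an alphabet of size $D$, the shuffled multiset is a sum in $(\mathbb Z_{nM+1})^D$. Under the theorem's hypotheses, $D\log_2(nM+1)\ge K/70-4$.

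## 6 RELATED WORK

Sensitive privacy was introduced in [1] and developed further in [2], with a trusted curator. Okada et al. [21] release DP statistics about distance-based outliers, also with a curator, and do not identify individual outliers. We know of no earlier protocol or lower bound specific to sensitive privacy under secure aggregation.

The closest general tools are additive randomized encodings, which compute a function from a single sum. Halevi et al. [13] introduced them, constructed them under computational assumptions, and used Fourier analysis to study their information-theoretic limits. Bitansky et al. [4] obtained statistical security for all functions. Encoding the curator's mechanism with these guarantees yields computational or approximate privacy. Our protocols attain pure privacy with near-optimal message length. Theorem 5.1 also applies to protocols built from statistical encodings, whenever they meet its hypotheses.

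Crowd-blending privacy [10] ties protection to the presence of similar individuals. Recent work with reduced trust includes density-adaptive semi-local privacy [17] and decentralized $z$-anonymity [7]. The latter suppresses rare values, whereas an AIQ must disclose them.

Several of our ingredients are known. Splitting noise into negative binomial or Poisson shares is standard in distributed DP [3, 11, 12]. Hiding a coset of a code under noise is Wyner's idea [24]. Lemma 4.3 is the usual first-moment argument for smoothing lattices and codes [19, 22], and walks with random generators are surveyed in [14]. The transcript factorization behind Claim 1 is also standard; see [18]. What we add is to make the noise level equal to the local density of the data, so that smoothing sets in before a record becomes sensitive.

Lemma 5.2 is an instance of the classical two-constants theorem [23]. Related analytic arguments appear in work on Littlewood polynomials [6] and population recovery [20]. The resulting relation $E^2=O(\varepsilon mb)$ resembles the Carne–Varopoulos bound for reversible walks [8], although a general sum protocol need not be such a walk.

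## 7 KEY TAKEAWAYS AND CONCLUSION

The accuracy that pure sensitive privacy gains over DP disappears in the local model. For sufficiently outlying anomalies, a single secure sum recovers it up to a constant in the exponent. In the range of Corollary 5.3, the cost is $\Theta(\varepsilon m)$ bits per user, and shorter messages provably lose accuracy.

Three questions remain. First, our bounds differ by a factor of order $\log q$ when $q$ is large. Second, we do not know whether short messages and pure privacy can handle anomalies with between $m/2$ and $m$ records in their ball. Theorem 4.4(b) covers these only up to $(1-\gamma)m$, and with $\delta>0$. Third, practical use would need explicit steps with small constants and a fast analyzer.

## A APPENDIX

### A.1 Proof of Claim 1

The users' coins are independent. So the probability that the transcript begins with $\tau$ has the form $\prod_jp_j(\tau,v_j)$, and a message from user $j$ changes only the $j$-th factor. Call $\tau$ *possible* if this product is positive for some input. We show by induction on length that, for every possible $\tau$, user $j$ and record $u$,
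$$p_j(\tau,\bot)>0,\qquad e^{-\varepsilon}\le p_j(\tau,u)/p_j(\tau,\bot)\le e^{\varepsilon}.\tag{3}$$

For the empty prefix, all factors equal $1$. Let $\tau$ be possible and end with a message from user $j$. The preceding prefix is possible, so (3) holds for all users other than $j$.

Fix a record $u$. Give $u$ to $m$ of the other users and $\bot$ to the rest. By (1), the inputs with $v_j=\bot$ and $v_j=u$ have neighboring databases in $G_S$. Apply SP in both directions to the event that the transcript begins with $\tau$, and cancel the other users' positive factors. This shows that each of $p_j(\tau,u)$ and $p_j(\tau,\bot)$ is at most $e^\varepsilon$ times the other.

This holds for every $u$. If $p_j(\tau,\bot)$ were zero, then $p_j(\tau,\cdot)$ would vanish identically and $\tau$ would not be possible. So (3) holds. Applied to complete transcripts, it gives $\varepsilon$-DP. □

### A.2 Proof of Theorem 4.1

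On a database $x$ with $B=B_x(i,r)$, the two coordinates of the view are independent, and
$$Y_1=B+Z\bmod 2n,\qquad Y_2=\Xi_B+\sigma_1+\dots+\sigma_{x_i}.$$
Here $Z$ is a sum of two independent variables, each with mass proportional to $e^{-\varepsilon|z|/2}$. Changing $B$ by one therefore changes each probability of $Y_1$ by a factor of at most $e^{\varepsilon/2}$.

Consider neighbors $x$ and $x+u$ in $G_S$.

*Case 1: $d(u,i)>r$.* The two views have the same distribution.

*Case 2: $d(u,i)\le r$ and $u\ne i$.* The only change to $Y_2$ is an extra $\mathrm{Poi}(\rho)$ steps. The variable $N_0$ has an independent summand $N_1$ with $P(N_1=t)=2^{-t-1}$. For every integer $t\ge0$,
$$\frac{P(N_1+\mathrm{Poi}(\rho)=t)}{P(N_1=t)}=e^{-\rho}\sum_{l=0}^t\frac{(2\rho)^l}{l!}\in[e^{-\rho},e^{\rho}].$$
The two versions of $Y_2$ are obtained by applying the same randomized map to $N_1$ and to $N_1+\mathrm{Poi}(\rho)$. Their probabilities therefore differ by a factor of at most $e^\rho\le e^{\varepsilon/2}$. The total factor is at most $e^\varepsilon$.

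*Case 3: $u=i$.* By (1), $B\ge m$. On both databases, $Y_2$ is $W(\mathrm{Poi}(\rho m))$ plus an independent variable. Adding an independent variable preserves both kinds of closeness to uniform.

If the walk mixes pointwise, the probabilities of $Y_2$ differ by a factor of at most $(1+\varepsilon/5)/(1-\varepsilon/5)\le e^{\varepsilon/2}$. If it $\delta$-mixes, the two laws of $Y_2$ are within total variation distance $\delta$. Combining either bound with the bound for $Y_1$ gives the claim. □

### A.3 Proofs of Lemmas 4.2 and 4.3

Splitting each of $Z$ and $N_0$ into its two summands gives, for $t>0$,
$$P(|Z|>t)\le4e^{-\varepsilon t/4},\qquad P(N_0>t)\le2\cdot2^{-t/2}.\tag{4}$$

*Proof of Lemma 4.2.* Except with probability $4e^{-\varepsilon\Gamma/4}$, we have $|Z|\le\Gamma<n/2$. Then the analyzer's representative of $Y_1$ is exactly $B+Z$. Assume this event, which is independent of $Y_2$.

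- If $B>s+2\Gamma$, the output is $0$. This covers every input with $B>\beta$.
- If $B\le s+2\Gamma$ and $x_i=0$, then by (i) the output is $0$ except with probability $\xi$.
- If $B\le s$ and $x_i\ge1$, then $Y_1\le s+\Gamma$. By (ii), the output is $1$ except with probability $\xi$.

These cases include all the inputs in Definition 3.3. □

*Proof of Lemma 4.3.* Write $X=X(\rho m)$. For a character $\chi$ of $A$,
$$\mathbb E\,\chi(h(X))=\exp\Big(-\frac{\rho m}L\sum_l\big(1-\operatorname{Re}\chi(h_l)\big)\Big)>0 .$$
Let $\eta(h)$ be the sum of these numbers over all nontrivial $\chi$. Fourier inversion gives
$$\big||A|\,P(h(X)=y)-1\big|\le\eta(h)\quad\text{for every }y\in A.$$

Now choose the $h_l$ independently and uniformly. For fixed $X\not\equiv0\bmod p$, the element $h(X)$ is uniform, so each nontrivial character has mean zero on it. Therefore
$$\mathbb E_h\,\eta(h)=(|A|-1)\,P(X\equiv0\bmod p)\le\varepsilon/5 .$$
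Some choice of $h$ has $\eta(h)\le\varepsilon/5$. □

### A.4 Proof of Theorem 4.4

In both parts, take $A=\mathbb F_2^\ell$, a uniform mask and $\Gamma=\gamma m/4$. For small enough $c$, we have $4e^{-\varepsilon\Gamma/4}\le e^{-E}/2$. So it suffices to obtain $\xi\le e^{-E}/2$ in Lemma 4.2.

The probability in condition (ii) of that lemma is $|S|/2^\ell$. The set $S$ is the image under $h$ of the Hamming ball of radius $w$. The coordinates of $X(\rho B)\bmod2$ are independent, and each equals $1$ with probability $(1-e^{-2\rho B/L})/2$. The other $N_0$ steps add at most $N_0$ to the Hamming weight.

**Part (a).** Let $\theta=32^{-1/\gamma}$ and $\tau=\theta^{(1-\gamma)/2}$, so that $\tau^2=32\theta$. Set
$$L=\Big\lceil\frac{E+2}\theta\Big\rceil,\quad \rho=\frac{L\ln(1/\theta)}{2m},\quad \ell=L-\lceil3\theta L\rceil,\quad w=\Big(\frac12-\frac\tau4\Big)L .$$
Then $\ell=O_\gamma(E)$, and $\rho\le\varepsilon/2$ for small enough $c$.

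*Privacy.* We have $e^{-2\rho m/L}=\theta$ and
$$2^\ell\Big(\frac{1+\theta}2\Big)^L\le2^{-3\theta L}e^{\theta L}\le e^{-\theta L}\le e^{-E-2}\le\varepsilon/5 .$$
Lemma 4.3 and Theorem 4.1 give $\varepsilon$-SP.

*Accuracy.* Let $B\le s+2\Gamma\le(1-\gamma)m/2$. Then $e^{-2\rho B/L}=\theta^{B/m}\ge\tau$, so $X(\rho B)\bmod2$ has expected weight at most $(1/2-\tau/2)L$. By Hoeffding's inequality, its weight exceeds $(1/2-3\tau/8)L$ with probability at most $e^{-\tau^2L/32}=e^{-\theta L}$. By (4),
$$P(N_0>\tau L/8)\le2\cdot2^{-\tau L/16}\le2e^{-\theta L}.$$
Hence $P(\Xi_B\notin S)\le3e^{-\theta L}$.

Hoeffding's inequality also bounds the size of the Hamming ball of radius $w$ by $2^Le^{-\tau^2L/8}$. Therefore
$$|S|/2^\ell\le2^{3\theta L+1}e^{-4\theta L}\le2e^{-\theta L}.$$
We may take $\xi=3e^{-\theta L}\le e^{-E}/2$.

**Part (b).** Let $f(y)=(1-e^{-y})/2$, and let $\mathrm{Ent}$ be the binary entropy in bits. Fix constants, depending only on $\gamma$, such that
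$$f(1-\gamma/2)<f_1<f_2<f_3<f(1),\qquad \mathrm{Ent}(f_2)<R<\mathrm{Ent}(f_3).$$
Set $L=\lceil C'E\rceil$, $\rho=L/(2m)$, $\ell=\lfloor RL\rfloor$ and $w=f_2L$, where $C'$ is a large constant chosen below. Each coordinate of $X(\rho B)$ is then odd with probability $f(B/m)$. Implied constants below depend only on $\gamma$.

*Accuracy.* Let $B\le s+2\Gamma\le(1-\gamma/2)m$. By Hoeffding's inequality, the weight of $X(\rho B)\bmod 2$ exceeds $f_1L$ with probability $e^{-\Omega(L)}$. By (4), $N_0$ exceeds $(f_2-f_1)L$ with probability $e^{-\Omega(L)}$. Also $|S|/2^\ell\le2^{\mathrm{Ent}(f_2)L-\ell}=e^{-\Omega(L)}$. So $\xi=e^{-\Omega(L)}$ for every choice of $h$.

*Privacy.* Except with probability $e^{-\Omega(L)}$, the vector $X(\rho m)\bmod2$ has weight at least $f_3L$. Since $f(1)<1/2$, each vector of such weight has probability at most
$$f(1)^{f_3L}(1-f(1))^{(1-f_3)L}\le2^{-\mathrm{Ent}(f_3)L}.$$

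We use the leftover hash lemma [15] in the following form. If no value of $X\in\mathbb F_2^L$ has probability above $2^{-t}$, and $h$ is a uniformly random linear map to $\mathbb F_2^\ell$, then the expected total variation distance of $h(X)$ from uniform is at most $\frac12\,2^{(\ell-t)/2}$.

Apply it conditionally on weight at least $f_3L$, with $t=\mathrm{Ent}(f_3)L-1$. It follows that for some $h$ the walk $\delta$-mixes with $\delta=e^{-\Omega(L)}$.

Choose $C'$ so that $\xi\le e^{-E}/2$ and $\delta\le e^{-2E}\le\varepsilon e^{-E}$. Then choose $c$ so that $\rho\le\varepsilon/2$. Theorem 4.1 and Lemma 4.2 finish the proof. □

### A.5 Proof of Theorem 4.5

By (2) and the hypotheses, $qE\le\varepsilon m$, $E\ge q\ge10^7$ and $\varepsilon\ge1/m$. Set
$$\lambda=\Big\lfloor\frac q{3\cdot10^6}\Big\rfloor\ge3,\qquad L=\Big\lceil\frac{16E}\lambda\Big\rceil,\qquad V=(150\lambda)^2,$$
$$\rho=\frac{VL}m,\qquad w=\lambda L,\qquad \Gamma=\frac{8E}\varepsilon .$$
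By Bertrand's postulate there is a prime $p$ with $(50\lambda)^L<p\le2(50\lambda)^L$. Take $A=\mathbb F_p$.

We have $16\ln m\le L=O(K)$, so $\log_2p=O(K\log q)$. Next, $\lambda^2L\le17E\lambda\le17\varepsilon m/(3\cdot10^6)$, which gives $\rho\le\varepsilon/2$. Finally, $s+2\Gamma\le16m/q\le m$.

*Privacy.* We use $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, and $p\ge3\sqrt V$. Fourier inversion gives
$$P\big(X_1(\rho m)\equiv0\bmod p\big)=\frac1p\sum_{|t|<p/2}e^{-V(1-\cos(2\pi t/p))}\le\frac1p+\sqrt{\frac\pi{8V}}\le\frac1{\sqrt V}.$$
Moreover, $pV^{-L/2}\le2\cdot3^{-L}\le1/(5m)\le\varepsilon/5$. Fix the $h$ provided by Lemma 4.3. By Theorem 4.1, the protocol is $\varepsilon$-SP for any mask.

*The noise stays in $S$.* The set $S$ is the image under $h$ of the integer $\ell_1$-ball of radius $\lambda L$. For $B\le16m/q$ we have $\rho B\le16VL/q\le\lambda L/8$.

For any $y\in\{\pm1\}^L$, the inner product $\langle y,X(\rho B)\rangle$ is a sum of $\mathrm{Poi}(\rho B)$ uniform signs. Hence
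$$\mathbb E\,e^{\langle y,X(\rho B)\rangle}=e^{\rho B(\cosh1-1)}\le e^{\lambda L/8}.$$
Markov's inequality and a union bound over $y$ give
$$P\big(\|X(\rho B)\|_1>\lambda L/2\big)\le2^Le^{-3\lambda L/8}\le e^{-\lambda L/8},$$
where the last step uses $\lambda\ge3$. By (4), $P(N_0>\lambda L/2)\le2e^{-\lambda L/8}$. Thus
$$P(\Xi_B\notin S)\le3e^{-\lambda L/8}\le3e^{-2E}.$$

*The mask leaves $S$.* The difference set $S-S$ lies in the image of the integer $\ell_1$-ball of radius $2\lambda L$. So
$$|S-S|\le2^L\binom{(2\lambda+1)L}L\le\big(2e(2\lambda+1)\big)^L\le(17\lambda)^L .$$
Since $m\le e^L$, we get $m\,|S-S|\le(17e\lambda)^L<p$.

Each $j\in\{1,\dots,m\}$ is invertible modulo $p$. By a union bound, some $\sigma\in\mathbb F_p$ satisfies $j\sigma\notin S-S$ for all these $j$. Let the mask always equal $\sigma$. Then $\Xi_B\in S$ implies $\Xi_B+j\sigma\notin S$.

Lemma 4.2 now applies with $\xi=3e^{-2E}$. The error is at most $7e^{-2E}\le e^{-E}$. □

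### A.6 Proof of Lemma 5.2

We use the two-constants theorem for a half-plane [23]. Let $f$ be analytic with $|f|\le1$ on $\operatorname{Re}t>0$. Suppose $\limsup|f|\le\eta$ at every point of an open segment $I$ of the imaginary axis. Then $|f(t_0)|\le\eta^{\varphi/\pi}$, where $\varphi$ is the angle that $I$ subtends at $t_0$.

For $\operatorname{Re}t>0$, the number $t^2+\kappa^2$ is not in $(-\infty,0]$. Its principal square root $\zeta(t)$ is therefore analytic and has positive real part. It follows that $z(t)=\zeta/(1+\zeta)$ satisfies $|z|<1$ and $|1-z|<1$. So $f(t)=F(z(t))$ is analytic and bounded by $1$.

Let $I$ be the part of the imaginary axis with $|t|<\kappa$. As $t$ approaches a point of $I$, $\zeta(t)$ tends to a point of $(0,\kappa]$, and so does $z(t)$. Hence $\limsup|f|\le\eta$ on $I$.

At $t_0=\sqrt{1-\kappa^2}$ we have $\zeta=1$ and $z=1/2$. There $I$ subtends the angle $2\arcsin\kappa\ge2\kappa$. □

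### A.7 Proof of Theorem 5.1

**The inputs.** Let $u,u'$ witness that $i$ is approachable. For $J\subseteq\{1,\dots,2m\}$ and $a\in\{0,1\}$, consider the following input.

- User $j\le2m$ holds $u$ if $j\in J$, and $\bot$ otherwise.
- Users $2m+1,\dots,3m$ hold $u'$.
- User $3m+1$ holds $i$ if $a=1$, and $\bot$ otherwise.
- All remaining users hold $\bot$.

On this input $B_x(i,r)=|J|+a$. By (1) and the $m$ copies of $u'$, adding an element to $J$ always follows an edge of $G_S$. Changing $a$ follows an edge when $|J|\ge m$.

Let $P_J^a$ be the law of the sum, and define
$$O(J)=\sum_{y\in H}\min\big(P_J^0(y),P_J^1(y)\big),\qquad \Phi(J)=\sum_{y\in H}P_J^0(y)P_J^1(y).$$
For numbers in $[0,1]$, the product lies between the square of the minimum and the minimum. With the Cauchy–Schwarz inequality, this gives
$$O(J)^2/|H|\le\Phi(J)\le O(J).\tag{5}$$

**Step 1: small crowds.** Let $\pi_a(J)$ be the probability that the analyzer outputs $1-a$. If $|J|\le s-1$, accuracy gives $\pi_a(J)\le e^{-E}$. Privacy gives $\pi_a(J\cup\{j\})\le e^\varepsilon\pi_a(J)+\delta$.

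Let $t=\max(0,|J|-s+1)$. Iterating $t$ times,
$$\pi_a(J)\le e^{\varepsilon t}\Big(e^{-E}+\frac\delta{e^\varepsilon-1}\Big)\le2e^{\varepsilon t-E}.$$
The two error probabilities of any test between $P_J^0$ and $P_J^1$ sum to at least $O(J)$. Therefore
$$O(J)\le4e^{-E}e^{\varepsilon\max(0,\,|J|-s+1)}.\tag{6}$$

**Step 2: large crowds.** Let $|J|\ge m$ and $T=\{y:P_J^0(y)>P_J^1(y)\}$. Privacy gives $P_J^1(T)\ge e^{-\varepsilon}(P_J^0(T)-\delta)$. Since $\delta\le e^{-5}$,
$$O(J)=P_J^1(T)+P_J^0(H\setminus T)\ge e^{-\varepsilon}(1-\delta)\ge0.99/e .\tag{7}$$
By (5), $\Phi(J)\ge1/(8|H|)$.

Comparing (6) and (7) at $|J|=m$ gives $E\le\varepsilon(m-s+1)+2.4$. As $E\ge5$, this implies $\varepsilon m\ge2.6$ and $\varepsilon s+E\le\varepsilon m+3.4<3\varepsilon m$. So $q>1/3$, and
$$\kappa:=\frac1{16q}\in(0,1).$$

**Step 3: a bounded polynomial.** Define
$$F(z)=\sum_Jz^{|J|}(1-z)^{2m-|J|}\,\Phi(J).$$
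For a character $\chi$ of $H$, let
$$\mu_{j,\chi}=|\mathbb E\,\chi(R_j(\bot))|^2,\qquad \nu_{j,\chi}=|\mathbb E\,\chi(R_j(u))|^2 .$$
Both lie in $[0,1]$.

The Fourier transform of an independent sum is a product. Users $1,\dots,2m$ have the same inputs under $P_J^0$ and $P_J^1$. So Parseval's identity gives
$$\Phi(J)=\frac1{|H|}\sum_\chi c_\chi\prod_{j\in J}\nu_{j,\chi}\prod_{j\le2m,\ j\notin J}\mu_{j,\chi}.$$
Here $c_\chi$ collects the factors of all the other users. It does not depend on $J$, and $|c_\chi|\le1$. Summing over $J$,
$$F(z)=\frac1{|H|}\sum_\chi c_\chi\prod_{j=1}^{2m}\big((1-z)\mu_{j,\chi}+z\,\nu_{j,\chi}\big).$$

The function $(\mu,\nu)\mapsto|(1-z)\mu+z\nu|$ is convex. At the corners of $[0,1]^2$ it takes the values $0$, $|1-z|$, $|z|$ and $1$. There are $|H|$ characters, so $|F(z)|\le1$ whenever $|z|\le1$ and $|1-z|\le1$.

**Step 4: its values on the real line.** For $z\in[0,1]$ we have $F(z)=\mathbb E\,\Phi(J)\ge0$, where $J$ contains each index independently with probability $z$. At $z=1/2$, the event $|J|\ge m$ has probability at least $1/2$. By Step 2,
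$$F(1/2)\ge\frac1{16|H|}.\tag{8}$$

Now let $0\le z\le\kappa$. Since $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb E\,e^{\varepsilon|J|}=\big(1+z(e^\varepsilon-1)\big)^{2m}\le e^{4\varepsilon m\kappa}=e^{(\varepsilon s+E)/4}.$$
By (5) and (6), and because $s\ge1$, $\varepsilon\le1$ and $E\ge5$,
$$F(z)\le4e^{-E}\Big(1+e^{(\varepsilon s+E)/4-\varepsilon(s-1)}\Big)\le8e^{1/4}e^{-3E/4}\le e^{-E/4}.$$

**Step 5: conclusion.** Apply Lemma 5.2 with $\eta=e^{-E/4}$. Together with (8), it gives
$$\frac1{16|H|}\le\exp\Big(-\frac E4\cdot\frac{2\kappa}\pi\Big)=\exp\Big(-\frac K{32\pi}\Big).$$
Since $32\pi\ln2<70$, we obtain $\log_2|H|\ge K/70-4$. □

### A.8 Proof of Corollary 5.3

Take $c\le\gamma$ no larger than the constant in Theorem 4.4, and take $C$ large. Then $\varepsilon s+E\le\varepsilon m$, so $q\ge1$ and $E\ge K\ge C\ln n$. In particular $\varepsilon m\ge1$, so $\ln(1/\varepsilon)\le\ln m\le K\le E$. Also $E\ge5$.

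Theorem 5.1 gives $b^*\ge K/70-4\ge K/C$.

For the upper bound, note that $\log_2(2n)=O(K)$. If $q<10^7$, then $E=qK=O(K)$, and Theorem 4.4 gives $O_\gamma(K)$ bits. We use part (a) for pure privacy and part (b) for approximate privacy. If $q\ge10^7$, Theorem 4.5 gives $O(K\log q)$ bits with pure privacy, which covers both statements. □
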